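\documentclass[a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{A short proof of stability for phase retrieval from multi-frequency phaseless far-field data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the retrieval of the phase of an acoustic far-field pattern by means of two reference point sources. Zhang, Guo, Sun and Wang obtained an explicit stability estimate for this procedure when the strength of the reference sources is itself computed from noisy data. We prove their estimate, with a smaller constant, from one identity and one bound on a difference of squares. The error in the reference strength cancels exactly, and no determinant estimate or case distinction is needed. Two examples show how the reference points must be normalized and identify the best constant for small noise.
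\end{abstract}

\section{Introduction}

Acoustic and medical imaging often require a source to be identified from the waves that it emits. If the complex far-field pattern is known at suitable frequencies, the source can be reconstructed directly by the Fourier method \cite{WGZL17}.

Many detectors record only the modulus of a wave, and the phase must then be restored first. Zhang, Guo, Li and Liu \cite{ZGLL18} did this for near-field data by adding known point sources. Ji, Liu and Zhang \cite{JLZ18} treated phase retrieval as the location of a point in the plane from three distances. Their Lipschitz estimate concerns a different, geometric reconstruction rule, with prescribed reference strengths and an unspecified constant. Reference sources have since been used for biharmonic waves \cite{CGZ24a}, layered media \cite{CGZ24b} and random sources \cite{CLSWZ25}.

Our subject is the main theorem of Zhang, Guo, Sun and Wang \cite[Theorem 3.2]{ZGSW20}. It states that the far field $u_\infty^\epsilon$ retrieved from data with relative noise level $0<\epsilon<1$ satisfies
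\begin{equation}\label{eq:original}
\|u_\infty^\epsilon-u_\infty\|_\infty\le C_\epsilon\|u_\infty\|_\infty,
\qquad
C_\epsilon=2\epsilon\,\frac{(\epsilon+3)(\epsilon+2)^2+6}{1-\epsilon}.
\end{equation}
The proof in \cite{ZGSW20}, like its counterparts in \cite{CGZ24a, ZGLL18}, compares the actual experiment with an ideal one whose reference strength is computed from exact data. The change of strength has to be followed through the total fields and through each of the three terms on the right side of a linear system. That system is then estimated by Cramer's rule and a separate theorem on its determinant, in two cases according to the wavenumber.

We observe that the ideal experiment is unnecessary. The retrieval formula is exact for \emph{every} positive reference strength, including the one computed from the noisy data. When the same strength is used on both sides of the comparison, only three intensity errors remain, and a single inequality bounds all of them. Moreover, the two reference waves differ by the factor $\ii$, so that solving the system is a division by one complex number.

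The algebraic ingredients are classical. Reference waves in quadrature are used in holography \cite{GG66, GD04}, and the subtraction of squared distances is standard in trilateration, see e.g.\ \cite{GGS08}. The view of the data as three distances is taken from \cite{JLZ18}. For reference sources of fixed unit strength, the retrieval error is also expressed through intensity errors in \cite[Theorem 2.3]{CLSWZ25}, where it is estimated with a determinant bound. The contribution here is the use of the cancellation for a data-dependent strength, and the resulting proof of \eqref{eq:original}.

Section \ref{sec:formula} describes the measurements and writes the retrieval formula in complex form. Section \ref{sec:stability} proves the estimate. Section \ref{sec:examples}, on which the proof does not depend, contains the two examples.

\section{Reference sources and the phase retrieval formula}\label{sec:formula}

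Let $m\in\{2,3\}$, let $S\in L^2(\mathbb{R}^m)$ have compact support in $D=(-a/2,a/2)^m$, and let $\Omega$ be the unit sphere of $\mathbb{R}^m$. For $k>0$, the outgoing solution of $\Delta u+k^2u=S$ has the far-field pattern
\[
u_\infty(\hat x)=-\gamma_m\int_D S(y)\,\ee^{-\ii k\hat x\cdot y}\,\mathrm{d}y,\quad \hat x\in\Omega,
\qquad
\gamma_2=\frac{\ee^{\ii\pi/4}}{\sqrt{8\pi k}},\quad \gamma_3=\frac1{4\pi}.
\]
The wavenumbers used in \cite{ZGSW20} are $2\pi|\bm l|/a$, where $\bm l\in\mathbb{Z}^m$ and $1\le|\bm l|_\infty\le N$, and $k^*=\pi/(9a)$. We fix an arbitrary $k>0$. We write $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$ and set $M=\|u_\infty\|_\infty$. We assume $M>0$, which is implicit in \cite{ZGSW20}, since the method would otherwise divide by zero.

For the observation direction $\hat x$, the reference points are $z_j=\alpha_j\hat x$ with
\begin{equation}\label{eq:parameters}
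\alpha_1=\frac12,\qquad \alpha_2=\frac12-\frac{\pi}{2k}.
\end{equation}

\begin{remark}\label{rem:parameters}
For $k\ne k^*$ this is exactly the choice in \cite[(9)]{ZGSW20}. For $k=k^*$, that paper prescribes $\alpha_2=-4$ and its proofs take $k^*=\pi/9$, that is, $a=1$. This again agrees with \eqref{eq:parameters}. The value $-4$ with $a\ne1$ is treated in Example \ref{ex:angle}, which shows that \eqref{eq:original} can then fail.
\end{remark}

Adding the point source $c\,\delta_{z_j}$ to $S$ changes the far field in the direction $\hat x$ to $u_\infty(\hat x)-c\Phi_j$, where $\Phi_j=\gamma_m\ee^{-\ii k\alpha_j}$. The data are three nonnegative functions $r_0,r_1,r_2$ on $\Omega$, collected as follows.

\begin{center}
\begin{tabular}{cp{.78\textwidth}}
\toprule
\multicolumn{2}{l}{{\bf Measurement procedure} \cite{ZGSW20}}\\
\midrule
{\bf Step 1} & Record the noisy far-field modulus $r_0$ of the source $S$.\\
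{\bf Step 2} & Set $\rho=\|r_0\|_\infty$ and $c^\epsilon=\rho/|\gamma_m|$.\\
{\bf Step 3} & For $j=1,2$, record the noisy far-field modulus $r_j$ of $S+c^\epsilon\delta_{z_j}$.\\
\bottomrule
\end{tabular}
\end{center}

Put $w_0=0$ and $w_j=c^\epsilon\Phi_j$ for $j=1,2$. Then $|w_1|=\rho$, and $w_2=\ii w_1$ by \eqref{eq:parameters}. The quantity measured by $r_j$ is the distance $d_j=|u_\infty-w_j|$, and the noise assumption \cite[(12)]{ZGSW20} reads
\begin{equation}\label{eq:noise}
\|r_j-d_j\|_\infty\le\epsilon\|d_j\|_\infty,\qquad j=0,1,2,
\end{equation}
with $0<\epsilon<1$. Since $\|d_0\|_\infty=M$, the case $j=0$ gives
\begin{equation}\label{eq:rho}
0<(1-\epsilon)M\le\rho\le(1+\epsilon)M .
\end{equation}

\begin{problem}[Phase retrieval from noisy data]
Given $r_0,r_1,r_2$, find the function $u_\infty^\epsilon:\Omega\to\mathbb{C}$ that satisfies
\begin{equation}\label{eq:system}
2\Re(\overline{w_j}\,u_\infty^\epsilon)=\rho^2+r_0^2-r_j^2,\qquad j=1,2.
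\end{equation}
\end{problem}

These are the perturbed equations \cite[(10)--(11)]{ZGSW20}, namely
\[
-\Re\Phi_j\,\Re u_\infty^\epsilon-\Im\Phi_j\,\Im u_\infty^\epsilon
=\frac{r_j^2-r_0^2-(c^\epsilon)^2|\gamma_m|^2}{2c^\epsilon},
\]
multiplied by $-2c^\epsilon$. In that paper $r_0$ is written $|u_\infty^\epsilon|$, and $r_j,d_j$ are written $|v_{j,\infty}^\epsilon|,|\hat v_{j,\infty}|$ for $j=1,2$. We reserve $u_\infty^\epsilon$ for the retrieved field, whose modulus need not be $r_0$.

Because $w_2=\ii w_1$, the left sides of \eqref{eq:system} are the real and imaginary parts of $2\overline{w_1}u_\infty^\epsilon$. The unique solution is therefore given by
\begin{equation}\label{eq:formula}
2\overline{w_1}\,u_\infty^\epsilon=(\rho^2+r_0^2-r_1^2)+\ii\,(\rho^2+r_0^2-r_2^2).
\end{equation}

\section{Stability of the phase retrieval formula}\label{sec:stability}

\begin{theorem}\label{thm:main}
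Let $m\in\{2,3\}$, $k>0$ and $0<\epsilon<1$. Under \eqref{eq:parameters} and \eqref{eq:noise}, the solution of \eqref{eq:system} satisfies
\begin{equation}\label{eq:main}
\|u_\infty^\epsilon-u_\infty\|_\infty\le\frac{2\epsilon(2+\epsilon)^3}{1-\epsilon}\,\|u_\infty\|_\infty .
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Expanding $d_j^2=|u_\infty-w_j|^2$ gives $2\Re(\overline{w_j}u_\infty)=\rho^2+d_0^2-d_j^2$ for $j=1,2$. Thus $u_\infty$ satisfies \eqref{eq:system}, and hence \eqref{eq:formula}, with $d_j$ in place of $r_j$ and with the same $w_1$ and $\rho$. Subtracting, we obtain
\begin{equation}\label{eq:identity}
2\overline{w_1}\,(u_\infty^\epsilon-u_\infty)=(E_0-E_1)+\ii\,(E_0-E_2),
\qquad E_j:=r_j^2-d_j^2 .
\end{equation}
For $j=0,1,2$ we have $\|d_j\|_\infty\le M+\rho\le(2+\epsilon)M$ by \eqref{eq:rho}, so \eqref{eq:noise} yields
\[
|E_j|=|r_j-d_j|\,(r_j+d_j)\le\epsilon(2+\epsilon)\|d_j\|_\infty^2\le\epsilon(2+\epsilon)^3M^2 .
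\]
The right side of \eqref{eq:identity} consists of four such terms, and $|w_1|=\rho\ge(1-\epsilon)M$. Hence
\[
|u_\infty^\epsilon-u_\infty|\le\frac{4\epsilon(2+\epsilon)^3M^2}{2(1-\epsilon)M},
\]
which is \eqref{eq:main}. Finally, $(2+\epsilon)^3<(\epsilon+3)(\epsilon+2)^2+6$ gives \eqref{eq:original}.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the source $S(y)=\beta(y_1+\ii y_2)\chi_B(y)$, where $B$ is a ball centered at the origin with radius less than $\min\{a/2,\pi/k\}$. By rotational symmetry,
\[
\int_B y\,\ee^{-\ii k\hat x\cdot y}\,\mathrm{d}y=-\ii\,\hat x\int_B y_1\sin(ky_1)\,\mathrm{d}y,
\]
and the last integral is positive. We may thus choose $\beta\in\mathbb{C}$ so that
\begin{equation}\label{eq:test}
u_\infty(\hat x)=\hat x_1+\ii\hat x_2 .
\end{equation}
Then $M=1$ and $u_\infty$ takes every value of modulus one. In particular, $\|d_1\|_\infty=\|d_2\|_\infty=1+\rho$.

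\begin{example}[Other reference points]\label{ex:angle}
Let $\alpha_1,\alpha_2$ be arbitrary and put $\theta=k(\alpha_1-\alpha_2)$, so that $w_2=\ee^{\ii\theta}w_1$. The system \eqref{eq:system} is singular precisely when $\sin\theta=0$. Otherwise, for any source, the number $\zeta=2\overline{w_1}(u_\infty^\epsilon-u_\infty)$ satisfies $\Re\zeta=E_0-E_1$ and $\Re(\ee^{-\ii\theta}\zeta)=E_0-E_2$. Consequently,
\[
\ii\,\zeta\sin\theta=\ee^{\ii\theta}\Re\zeta-\Re(\ee^{-\ii\theta}\zeta)
=\ee^{\ii\theta}(E_0-E_1)-(E_0-E_2).
\]
With this in place of \eqref{eq:identity}, the proof of Theorem \ref{thm:main} gives \eqref{eq:main} with the additional factor $1/|\sin\theta|$.

Such a factor cannot be avoided. For the far field \eqref{eq:test}, the data $r_0=d_0$, $r_1=d_1$, $r_2=(1+\epsilon)d_2$ satisfy \eqref{eq:noise}. Here $\rho=1$, $E_0=E_1=0$ and $\|E_2\|_\infty=4\epsilon(2+\epsilon)$, so
\[
\|u_\infty^\epsilon-u_\infty\|_\infty=\frac{2\epsilon(2+\epsilon)}{|\sin\theta|}.
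\]
For $k=k^*$, $\alpha_1=1/2$ and $\alpha_2=-4$ we have $\theta=\pi/(2a)$, and this error is unbounded as $a\to1/2$. Thus \eqref{eq:original} cannot hold for all $a$ with the fixed value $\alpha_2=-4$. The choice \eqref{eq:parameters}, which at $k^*$ is $\alpha_2=(1-9a)/2$, works for every $a$.
\end{example}

\begin{example}[The best constant for small noise]\label{ex:sharp}
We return to \eqref{eq:parameters}. As $\epsilon\to0$, the constants in \eqref{eq:original} and \eqref{eq:main} are $36\epsilon+O(\epsilon^2)$ and $16\epsilon+O(\epsilon^2)$. We show that the best possible constant is
\[
\kappa\epsilon+O(\epsilon^2),\qquad \kappa=\sqrt2+2\sqrt{4+2\sqrt2}\approx6.64 .
\]

For the upper bound, take any source and scale it so that $M=1$. Then $\rho=1+O(\epsilon)$, and \eqref{eq:noise} gives $|E_0|\le2\epsilon+\epsilon^2$ and $|E_j|\le4\epsilon d_j+O(\epsilon^2)$ for $j=1,2$, with absolute implied constants. Since $|w_1+w_2|=\sqrt2\rho$,
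\[
d_1^2+d_2^2=2d_0^2+2\rho^2-2\Re\big((\overline{w_1}+\overline{w_2})\,u_\infty\big)\le4+2\sqrt2+O(\epsilon).
\]
By \eqref{eq:identity},
\[
2\rho\,|u_\infty^\epsilon-u_\infty|\le\sqrt2\,|E_0|+\sqrt{E_1^2+E_2^2}\le2\kappa\epsilon+O(\epsilon^2).
\]

For the lower bound, take \eqref{eq:test} with $r_0=(1-\epsilon)d_0$ and $r_j=d_j+\epsilon(2-\epsilon)$ for $j=1,2$. Then $\rho=1-\epsilon$ and \eqref{eq:noise} holds. In a direction where $u_\infty=-(w_1+w_2)/|w_1+w_2|$, we have $d_0=1$ and $d_1^2=d_2^2=1+\sqrt2\rho+\rho^2$. Hence
\[
E_0=-2\epsilon+\epsilon^2,\qquad E_1=E_2=4\epsilon\sqrt{2+\sqrt2}+O(\epsilon^2),
\]
and \eqref{eq:identity} gives $|u_\infty^\epsilon-u_\infty|=|E_1-E_0|/(\sqrt2\rho)=\kappa\epsilon+O(\epsilon^2)$ in that direction.
\end{example}

\begin{thebibliography}{10}

\bibitem{CGZ24a} Chang Y, Guo Y and Zhao Y 2024 Inverse source problem of the biharmonic equation from multi-frequency phaseless data {\it arXiv:2401.02769}

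\bibitem{CGZ24b} Chang Y, Guo Y and Zhao Y 2024 Identifying an acoustic source in a two-layered medium from multi-frequency phased or phaseless far-field patterns {\it arXiv:2412.05854}

\bibitem{CLSWZ25} Chen Q-P, Liu H, Sun Z, Wang L-L and Zheng G-H 2025 Inverse random source problem for the Helmholtz equation from statistical phaseless data {\it arXiv:2508.21478}

\bibitem{GG66} Gabor D and Goss W P 1966 Interference microscope with total wavefront reconstruction {\it J. Opt. Soc. Am.} {\bf 56} 849--858

\bibitem{GGS08} Gezici S, Guvenc I and Sahinoglu Z 2008 On the performance of linear least-squares estimation in wireless positioning systems {\it Proc. IEEE International Conference on Communications (ICC 2008)}

\bibitem{GD04} Guo P and Devaney A J 2004 Digital microscopy using phase-shifting digital holography with two reference waves {\it Opt. Lett.} {\bf 29} 857--859

\bibitem{JLZ18} Ji X, Liu X and Zhang B 2018 Phaseless inverse source scattering problem: phase retrieval, uniqueness and direct sampling methods {\it arXiv:1808.02385}

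\bibitem{WGZL17} Wang X, Guo Y, Zhang D and Liu H 2017 Fourier method for recovering acoustic sources from multi-frequency far-field data {\it Inverse Problems} {\bf 33} 035001

\bibitem{ZGLL18} Zhang D, Guo Y, Li J and Liu H 2018 Retrieval of acoustic sources from multi-frequency phaseless data {\it Inverse Problems} {\bf 34} 094001

\bibitem{ZGSW20} Zhang D, Guo Y, Sun F and Wang X 2020 Reconstruction of acoustic sources from multi-frequency phaseless far-field data {\it arXiv:2002.03279}

\end{thebibliography}

\end{document}
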